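# Every Rational Exponent Between 1 and 2 Occurs as the Worst-Case Size of ABox Modules for Instance Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

An ABox module is a fragment of the data that preserves the facts about a given set of individuals. Xu et al. (2013) obtain a module for $k$ individuals as the union of $k$ single-individual modules. We study how far this can be improved for a fixed TBox, over ABoxes with $n$ individuals and atomic assertions, when the facts to be preserved are memberships in named concepts.

For every rational $0<\alpha<1$ we construct an $\mathcal{ALC}$ TBox whose smallest modules have worst-case size $\Theta(nk^{\alpha})$ for all $1\le k\le n$. Modules within this bound can be extracted in polynomial time. For another $\mathcal{ALC}$ TBox, the worst-case size at $k=n$ is $o(n^2)$ but at least $n^2/2^{O(\sqrt{\log n})}$, so it is not of the order of any power of $n$. For all these TBoxes, instance checking is polynomial in the data and every single individual has a module of size $O(n)$.

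**Keywords:** Ontology, ABox module, instance retrieval, lower bound, $\mathcal{ALC}$

## 1. Introduction

A description logic ontology consists of a TBox, which holds the terminology, and an ABox, which holds the data. The ABox is often far larger, and one way to speed up reasoning is to give the reasoner only a part of it. Xu et al. (2013) formalize this idea. A subset of the ABox is a *module* for a set $S$ of individuals if, together with the TBox, it entails the same facts about $S$ as the whole ABox. For instance retrieval, they propose dividing the individuals into groups and reasoning over one module per group. Their experiments find small modules on average, but they give no worst-case bounds.

Their construction treats one individual at a time and then takes a union. Suppose that each individual has a module with $O(n)$ assertions, where $n$ is the number of individuals in the ABox. The union then guarantees $O(nk)$ assertions for a group of $k$. One can hope for much less, since members of the group may share their reasons for being classified. With the TBox $\{\exists R.A\sqsubseteq A\}$, for example, $O(n)$ assertions classify all individuals at once.

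For an illustration of partial sharing, consider an ontology of experiments, each with a tissue, an organism and a treatment. An experiment counts as explained if some chain of recorded reactions leads from a stimulus to an effect, and each step agrees with the experiment on prescribed attributes. Two experiments that agree on some attributes can exchange some steps but not others. We show that TBoxes of this kind produce every rational exponent between complete sharing and no sharing.

Write $\mu_{\mathcal T}(n,k)$ for the worst-case size of a smallest module that preserves the named concepts of $k$ individuals, over consistent ABoxes with $n$ individuals and atomic assertions (Section 3). Our contributions are as follows.

1. For every rational $0<\alpha<1$, there is an $\mathcal{ALC}$ TBox with $\mu_{\mathcal T}(n,k)=\Theta(nk^\alpha)$ for all $1\le k\le n$ (Theorem 4.1). The guarantee of the union can then be improved by a factor of order $k^{1-\alpha}$ in polynomial time. No extractor can improve it further, whatever its running time.
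2. There is an $\mathcal{ALC}$ TBox of ten axioms with $n^2/2^{O(\sqrt{\log n})}\le\mu_{\mathcal T}(n,n)=o(n^2)$ (Theorem 5.1).
3. For TBoxes whose axioms are implications between two literals, possibly across a role, module extraction reduces to preserving reachability in a digraph. A known bound then gives $O(n+(nk)^{2/3})$ (Proposition 6.1).

The lower bounds need no complexity assumption. The TBoxes in items 1 and 2 have polynomial-time instance checking in the size of the data, and they satisfy $\mu_{\mathcal T}(n,1)=O(n)$.

## 2. Preliminaries

### 2.1 Description Logic $\mathcal{ALC}$

The logic $\mathcal{ALC}$ is a fragment of $\mathcal{SHIQ}$. Its concepts are built from concept names, $\top$ and $\bot$ using $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$ and $\forall R.C$, with the usual semantics. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$.

An ABox $\mathcal A$ is a finite set of class assertions $A(a)$ and role assertions $R(a,b)$, where $A$ and $R$ are *names* occurring in $\mathcal T$. Its size is its number of assertions, and $Sig(\mathcal A)$ is its set of individuals. The TBox is always fixed, and asymptotic constants may depend on it. In particular, an ABox with $n$ individuals has $O(n)$ class assertions and $O(n^2)$ role assertions.

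### 2.2 Combinatorial Tools

We write $[r]=\{1,\dots,r\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and logarithms are binary. We use two standard results.

**Shearer's inequality** (Chung et al., 1986). Let $\mathcal P$ be a finite set of $p$-tuples. Let $I_0,\dots,I_{p-1}$ be sets of coordinates such that every coordinate lies in exactly $q$ of them. If $\mathcal P_j$ is the projection of $\mathcal P$ to $I_j$, then $|\mathcal P|^q\le\prod_j|\mathcal P_j|$.

**Regularity lemma, bipartite form** (Szemerédi, 1978). A pair $(X,Y)$ of vertex sets is *$\varepsilon$-regular* if, whenever $X'\subseteq X$ and $Y'\subseteq Y$ satisfy $|X'|\ge\varepsilon|X|$ and $|Y'|\ge\varepsilon|Y|$, the edge densities of $(X',Y')$ and $(X,Y)$ differ by at most $\varepsilon$. For every $\varepsilon>0$ there is an $N$ with the following property. In any bipartite graph with $n$ vertices per side, each side can be partitioned into at most $N$ classes so that the sum of $|X||Y|$ over the opposite pairs of classes that are not $\varepsilon$-regular is at most $\varepsilon n^2$.

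## 3. Definition of the Worst-Case Module Size

**Definition 3.1 (Module).** Let $\mathcal A$ be consistent with $\mathcal T$, and let $S\subseteq Sig(\mathcal A)$. A subset $\mathcal M\subseteq\mathcal A$ is a *classification-preserving module* for $S$, or simply a *module*, if for every concept name $A$ and every $a\in S$,
$$(\mathcal T,\mathcal M)\models A(a)\iff(\mathcal T,\mathcal A)\models A(a).$$

**Definition 3.2 (Worst-case size).** The number $\mu_{\mathcal T}(n,k)$ is the least $m$ such that, for every ABox $\mathcal A$ consistent with $\mathcal T$ and having at most $n$ individuals, every $S\subseteq Sig(\mathcal A)$ with $|S|\le k$ has a module of size at most $m$.

A union of modules is a module for the union of their sets of individuals (Xu et al., 2013, Proposition 4.1). Hence
$$\mu_{\mathcal T}(n,k)\le k\cdot\mu_{\mathcal T}(n,1).\tag{1}$$

**Remark 3.1.** The full modules of Xu et al. also preserve role assertions about $S$. Under an $\mathcal{ALC}$ TBox, a consistent ABox entails no role assertions beyond its own. A full module is therefore a module in our sense that contains every role assertion mentioning $S$. Our upper bounds apply to full modules once these assertions are added. Our lower bounds apply unchanged, and in the ABoxes built for Theorems 4.1 and 5.1 only $O(n)$ assertions mention $S$.

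We specify TBoxes through rules, in the flag-and-check style of Rudolph and Krötzsch (2013).

**Definition 3.3 (Program).** A *program* $\Pi$ has finitely many auxiliary unary predicates, including a *flag* $F$. These predicates do not occur in ABoxes. It has finitely many rules of the forms
$$X_1(v)\wedge\dots\wedge X_m(v)\wedge A(v)\to Y(v),$$
$$X(u)\wedge R(u,v)\to Y(v),\qquad X(u)\wedge R(v,u)\to Y(v).$$
Here $X,X_i,Y$ are auxiliary, $m\ge1$, $A$ is a concept name and $R$ is a role name. In the first form, $A(v)$ may be omitted and the head may be $\bot$. The program *accepts* an individual $x$ in $\mathcal A$ if it derives $\bot$ from $\mathcal A\cup\{F(x)\}$.

To translate $\Pi$, take a fresh role name $\mathit{aux}$, a fresh concept name $Q$, and a fresh concept name $A_X$ for each auxiliary predicate $X$. Put $\hat X=\forall\mathit{aux}.A_X$. This device, used by Lutz and Wolter (2012), gives concepts whose extensions atomic assertions cannot force. The TBox $\mathcal T_\Pi$ consists of the axiom
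$$\top\sqsubseteq Q\sqcup\hat F$$
and one axiom per rule. The three forms of rules become, respectively,
$$\hat X_1\sqcap\dots\sqcap\hat X_m\sqcap A\sqsubseteq\hat Y,\qquad \hat X\sqsubseteq\forall R.\hat Y,\qquad \exists R.\hat X\sqsubseteq\hat Y,$$
with $A$ omitted or $\hat Y$ replaced by $\bot$ where appropriate.

**Proposition 3.1.** *Every ABox $\mathcal A$ is consistent with $\mathcal T_\Pi$. An atomic class assertion is entailed if and only if it belongs to $\mathcal A$ or is $Q(x)$ for an individual $x$ accepted in $\mathcal A$. Consequently, instance checking for concept names is polynomial in $|\mathcal A|$, and $\mu_{\mathcal T_\Pi}(n,1)=O(n)$.*

*Proof.* Let $x$ be accepted. In a model where $x$ is outside $Q$, it belongs to $\hat F$, and the derivation of $\bot$ gives a contradiction. So $Q(x)$ is entailed.

For the converse we build two models. Each contains, as distinct elements, the individuals of $\mathcal A$ and the individual being queried.

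In the first model, add one new element and make it an $\mathit{aux}$-successor of every element, including itself. Let $Q$ hold everywhere. Otherwise interpret all names exactly as asserted. Every $\hat X$ is empty, so all axioms hold. This proves consistency, and it refutes every unasserted $A(a)$ with $A\ne Q$.

For the second model, suppose that $x$ is not accepted and $Q(x)\notin\mathcal A$. Let $\Phi$ be the set of auxiliary facts derivable from $\mathcal A\cup\{F(x)\}$. Add a new element $d_X$ for each auxiliary $X$, and let $A_X$ hold everywhere except at $d_X$. To the asserted $\mathit{aux}$-edges, add $(v,d_X)$ for every element $v$ with $X(v)\notin\Phi$. Let $Q$ hold everywhere except at $x$, and interpret the remaining names as asserted. Then $\hat X$ holds at $v$ exactly when $X(v)\in\Phi$. All axioms and assertions hold, and $Q(x)$ fails.

Finally, $\Phi$ can be computed in polynomial time. If $x$ is accepted, then $\bot$ has a derivation that derives each of the $O(n)$ auxiliary facts at most once, using at most one role assertion per step. These role assertions and all class assertions form a module for $\{x\}$. If $x$ is not accepted, the class assertions suffice. ∎

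Two consequences will be used throughout.

- A subset of $\mathcal A$ is a module for $S$ if it keeps all class assertions and keeps every accepted member of $S$ accepted.
- If $\mathcal A$ has no $Q$-assertions, then every module for $S$ keeps every accepted member of $S$ accepted.

**Remark 3.2.** The TBox $\mathcal T_\Pi$ has quantifier depth at most two. Using the auxiliary predicates directly as concept names gives depth one, which is the simple form of Xu et al. The same results then hold for ABoxes that do not assert those names.

## 4. Modules with a Prescribed Rational Exponent

**Theorem 4.1.** *For every rational $0<\alpha<1$ there is a program $\Pi$ such that the $\mathcal{ALC}$ TBox $\mathcal T=\mathcal T_\Pi$ satisfies*
$$\mu_{\mathcal T}(n,k)=\Theta(nk^\alpha)\qquad\text{for all }1\le k\le n.$$
*The constants depend only on $\alpha$. A module of size $O(nk^\alpha)$ can be computed in polynomial time.*

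### 4.1 Strategy

Write $\alpha=1-q/p$ with integers $1\le q<p$. Indices $i$ and $j$ are taken modulo $p$. Put
$$I_j=\{j,j+1,\dots,j+q-1\}.$$
Every index belongs to exactly $q$ of these $p$ sets.

The program uses role names $R_0,\dots,R_{p-1},E$ and concept names $\mathit{Start},\mathit{Goal}$. Its auxiliary predicates are $F,B_i,V_j,W_j$. For all $i$ and $j$ it has the rules
$$\begin{aligned}
&F(v)\to B_i(v),\\
&B_i(u)\wedge R_i(u,v)\to B_i(v),\\
&B_i(u)\wedge R_i(v,u)\to B_i(v),\\
&\textstyle\bigwedge_{i\in I_0}B_i(v)\wedge\mathit{Start}(v)\to W_0(v),\\
&W_j(u)\wedge E(u,v)\to V_{j+1}(v),\\
&\textstyle V_j(v)\wedge\bigwedge_{i\in I_j}B_i(v)\to W_j(v),\\
&W_j(v)\wedge\mathit{Goal}(v)\to\bot.
\end{aligned}$$

Write $u\sim_i v$ if $u$ and $v$ lie in the same connected component of the undirected graph of $R_i$-assertions. We regard this component as the $i$-th attribute of its members.

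**Definition 4.1 (Profile, cell, walk).** The *profile* of $x$ is the $p$-tuple of its attributes. Its $j$-th *cell* is
$$C_j(x)=\{v: v\sim_i x\text{ for all }i\in I_j\}.$$
An *$x$-walk* is a directed walk $v_0,v_1,\dots$ along $E$-assertions from a $\mathit{Start}$ individual to a $\mathit{Goal}$ individual, with $v_t\in C_{t\bmod p}(x)$ for every $t$.

From $F(x)$, the first three rules derive $B_i(v)$ exactly for $v\sim_i x$. The other rules then accept $x$ exactly when an $x$-walk exists.

For the upper bound, a long shortest walk requires all cells of $x$ to be large, and few profiles can have that property. For the lower bound, we need many profiles whose walks are long and cannot share their edges. The difficulty is that two consecutive cells fix only $q+1$ attributes, so an edge between them is in general available to many profiles. We use convexity to ensure that a walk which borrows another profile's edge is sent backwards.

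### 4.2 Extracting a Module

**Proposition 4.1.** *Every set $S$ of at most $k$ individuals has a module of size $O(nk^\alpha)$, computable in polynomial time.*

*Proof.* Keep all class assertions and a spanning forest of the $R_i$-assertions for each $i$. These $O(n)$ assertions preserve all cells.

Individuals with the same profile have the same walks. Choose one representative $x$ for each profile of an accepted member of $S$, and keep the edges of a shortest $x$-walk. The result is a module, and it can be found by breadth-first search.

Let $s(x)=\min_j|C_j(x)|$, which is at least $1$ because every cell contains $x$. A shortest $x$-walk never repeats a pair $(v_t,\,t\bmod p)$. Some residue class therefore contains at most $s(x)$ of its positions. So the walk has at most $p(s(x)+1)\le2p\,s(x)$ edges.

Order the representatives so that $s(x_1)\ge s(x_2)\ge\cdots$, and let $\mathcal P$ be the set of profiles of $x_1,\dots,x_t$. Distinct elements of the projection of $\mathcal P$ to $I_j$ correspond to disjoint cells, each of size at least $s(x_t)$. Each projection thus has at most $n/s(x_t)$ elements. Shearer's inequality gives
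$$t^q\le(n/s(x_t))^p,\qquad\text{that is,}\qquad s(x_t)\le n\,t^{-q/p}.$$
The number of $E$-assertions kept is at most
$$2pn\sum_{t=1}^k t^{-q/p}\le\frac{2p}{\alpha}\,nk^\alpha.\qquad∎$$

### 4.3 A Graph with Many Indispensable Edges

Fix integers $r\ge1$ and $L\ge r^2$. We build a digraph $G$ as a union of paths $P_z$, one for each
$$z=(z_0,\dots,z_{p-1})\in([r]^2)^p.$$
Let $U=\{q,\dots,p-2\}$, which may be empty, and let $d=2|U|=2(p-q-1)$. The set $U$ is the complement of $I_{p-1}\cup I_0$. Write $\bar z=(z_i)_{i\in U}\in[r]^d$.

A *state* is a pair $(y,\ell)\in\mathbb Z^d\times\mathbb Z$, and $\ell$ is its *height*. We divide $y$ into blocks $y_i\in\mathbb Z^2$ for $i\in U$. For $a\in[r]^2$, let $a^{(i)}\in\mathbb Z^d$ have block $i$ equal to $a$ and all other blocks zero. For $i\in U$, $a\in[r]^2$ and $w\in[r]^d$, define the following bijections on states:
$$\begin{aligned}
f_{i,a}(y,\ell)&=(y,\ \ell-2\langle a,y_i\rangle),\\
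J_w(y,\ell)&=(y+w,\ \ell-|w|^2),\\
g_{i,a}(y,\ell)&=(y-a^{(i)},\ \ell+2\langle a,y_i\rangle-|a|^2).
\end{aligned}$$
Let $f_z$ be the composition of the maps $f_{i,z_i}$ over $i\in U$, and define $g_z$ likewise. Then
$$f_z(y,\ell)=(y,\ \ell-2\langle\bar z,y\rangle),\qquad g_z(y,\ell)=(y-\bar z,\ \ell+2\langle\bar z,y\rangle-|\bar z|^2).$$
Substitution gives the identity on which the construction rests:
$$(g_z\circ J_w\circ f_z)(y,\ell)=(y+w-\bar z,\ \ell-|w-\bar z|^2).\tag{2}$$
This map is the identity if $w=\bar z$. Otherwise it strictly lowers the height.

List the states in $[r]^d\times[L]$ as $c_1,\dots,c_m$ in order of nondecreasing height, where $m=r^dL$.

**Definition 4.2 (The graph $G$).** A *node* is a triple consisting of a *stage* $\sigma\in\{0,\dots,2p-1\}$, a *label* $I_{\sigma\bmod p}\to[r]^2$, and a state.

The path $P_z$ consists of $m$ *rounds*. Each round visits the stages $0,\dots,2p-1$ in order, and all its labels are restrictions of $z$. Round $t$ begins in state $c_t$. For $\sigma\le2p-2$, the edge from stage $\sigma$ to stage $\sigma+1$ changes the state by

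- $f_{i,z_i}$, if $\sigma=i$ with $i\in U$;
- $J_{\bar z}$, if $\sigma=p-1$, in which case the edge is called a *jump*;
- $g_{i,z_i}$, if $\sigma=p+i$ with $i\in U$;
- the identity, otherwise.

By (2), round $t$ also ends in state $c_t$. For $t<m$, an edge joins its last node to the first node of round $t+1$.

The graph $G$ is the union of all paths $P_z$, with equal triples identified. Its *start nodes* have stage $0$ and state $c_1$. Its *goal nodes* have stage $2p-1$ and state $c_m$. The graph $G_z$ is the subgraph of $G$ induced by the nodes whose labels are restrictions of $z$.

**Proposition 4.2.**

1. *$G$ has at most $64p^24^p\,r^{2p-2}L$ nodes.*
2. *The jumps of all rounds of all paths $P_z$ are pairwise distinct. There are $r^{2p+d}L$ of them.*
3. *Every walk in $G_z$ from a start node to a goal node uses all $m$ jumps of $P_z$.*

*Proof.* (1) There are $2p$ stages and $r^{2q}$ labels per stage. Every state $(y,\ell)$ on a path $P_z$ has $y\in[2r]^d$. Within a round, the $f$-steps, the jump and the $g$-steps change the height by at most $2dr^2$, $dr^2$ and $5dr^2$ in total, respectively. So at most $L+16dr^2\le(16d+1)L$ heights occur. The number of nodes is at most
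$$2p\cdot r^{2q}\cdot(2r)^d\cdot(16d+1)L.$$
The claim follows from $2q+d=2p-2$ and $d<2p$.

(2) Consider the jump in round $t$ of $P_z$. The labels of its endpoints determine $z$ on $I_{p-1}\cup I_0$. The difference of their $y$-components is $\bar z$, which determines the rest of $z$. The state of its tail is $f_z(c_t)$, which then determines $t$. There are $r^{2p}m=r^{2p+d}L$ pairs $(z,t)$.

(3) An edge of $G_z$ may come from a path other than $P_z$, so we first describe all its edges.

- An edge leaving a stage $\sigma\notin\{p-1,2p-1\}$ applies the same map as $P_z$ does at that stage. Indeed, the map depends only on $\sigma$ and on entry $\sigma\bmod p$ of the tail's label, and this label agrees with $z$.
- An edge leaving stage $p-1$ applies $J_w$ for some $w$.
- Every node of stage $2p-1$ has a state $c_t$, and every edge leaving it leads to state $c_{t+1}$ at stage $0$.

A walk from a start node to a goal node therefore splits into passes through the stages $0,\dots,2p-1$. Each pass applies $g_z\circ J_w\circ f_z$ for some $w$. Suppose a pass begins in state $c_s$. If $w=\bar z$, the pass is round $s$ of $P_z$ and ends in $c_s$. If $w\ne\bar z$, then by (2) it ends at a smaller height, hence in a state $c_{s'}$ with $s'<s$.

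Fix $t\in[m]$. Since the last pass ends in $c_m$, there is a first pass that ends in some $c_{t'}$ with $t'\ge t$. It begins in a state $c_s$ with $s\le t$, because it is either the first pass of the walk or follows a pass that ended at an index below $t$. No pass increases the index, so $s=t'=t$. This pass is therefore round $t$ of $P_z$. ∎

### 4.4 The Lower Bound

*Proof of Theorem 4.1.* Proposition 4.1 gives the upper bound. For the lower bound, form an ABox whose individuals are the nodes of $G$, a *hub* $b_{i,a}$ for every index $i$ and every $a\in[r]^2$, and an individual $x_z$ for every $z$. It asserts

- $E$ on the edges of $G$, $\mathit{Start}$ on the start nodes and $\mathit{Goal}$ on the goal nodes;
- $R_i(v,b_{i,a})$ whenever the label of node $v$ has value $a$ at $i$;
- $R_i(x_z,b_{i,z_i})$ for all $i$ and $z$.

For each $i$, the $R_i$-assertions form disjoint stars. Hence a node of stage $\sigma$ lies in $C_{\sigma\bmod p}(x_z)$ exactly when its label agrees with $z$. On an $E$-walk from a start node, position $t$ has stage $t\bmod2p$. The $x_z$-walks are therefore exactly the start-to-goal walks of $G_z$.

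Let $S$ consist of all the $x_z$. Each $x_z$ is accepted, by way of $P_z$. A module for $S$ must contain an $x_z$-walk for every $z$, and such a walk is also an $x_z$-walk of the whole ABox. By Proposition 4.2, the module contains all $r^{2p+d}L$ jumps.

It remains to choose the parameters. There are $pr^2$ hubs and $|S|=r^{2p}$. Since $L\ge r^2$, the ABox has at most $Kr^{2p-2}L$ individuals, where $K=66p^24^p$. The theorem is trivial for $n<K$. For $n\ge K$, take
$$r=\max\{1,\lfloor(k/K)^{1/(2p)}\rfloor\},\qquad L=\lfloor n/(Kr^{2p-2})\rfloor.$$
Then $Kr^{2p}\le\max\{K,k\}\le n$, so $L\ge r^2$ as required. The ABox has at most $n$ individuals, and $|S|\le k$. The number of jumps is
$$r^{2p+d}L=(r^{2p-2}L)\cdot r^{2(p-q)}=\Omega(nk^{1-q/p}).\qquad∎$$

**Remark 4.1.** The endpoints $\alpha=0$ and $\alpha=1$ also occur.

For $\{\exists E.A\sqsubseteq A\}$, it suffices to keep the class assertions and one edge per derived fact. A path shows that $\Omega(n)$ assertions can be necessary.

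For $\alpha=1$, take a program that propagates $F$ forwards along a role $R$ and looks for a $\mathit{Start}$-to-$\mathit{Goal}$ path of $E$-edges among flagged individuals. Join each of $\min\{k,\lfloor n/2\rfloor\}$ individuals by $R$ to every vertex of a single such path on $\lfloor n/2\rfloor$ vertices. All these assertions are needed, so (1) is tight up to a constant factor.

## 5. Modules Whose Size Follows No Power Law

In Section 4 the number $p$ of attributes is fixed by the TBox. We now let the ABox choose it. Consider the program with auxiliary predicates $F,B,V,W$ and the nine rules
$$\begin{aligned}
&F(u)\wedge R(u,v)\to F(v), && F(u)\wedge R(v,u)\to F(v),\\
&F(v)\to B(v),\\
&B(u)\wedge R'(u,v)\to B(v), && B(u)\wedge R'(v,u)\to B(v),\\
&B(v)\wedge\mathit{Start}(v)\to W(v), && W(u)\wedge E(u,v)\to V(v),\\
&V(v)\wedge B(v)\to W(v), && W(v)\wedge\mathit{Goal}(v)\to\bot.
\end{aligned}$$
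Let $\mathcal T^*$ be its TBox, which has ten axioms. Write $\sim$ and $\sim'$ for undirected connectivity by $R$ and by $R'$, and put
$$\mathrm{Act}(x)=\{v: x\sim u\sim'v\text{ for some }u\}.$$
The program accepts $x$ exactly when a directed $E$-path inside $\mathrm{Act}(x)$ leads from a $\mathit{Start}$ individual to a $\mathit{Goal}$ individual.

**Theorem 5.1.** *As $n\to\infty$,*
$$n^2/2^{O(\sqrt{\log n})}\le\mu_{\mathcal T^*}(n,n)=o(n^2).$$
*In particular, $\mu_{\mathcal T^*}(n,n)$ is not $\Theta(n^\beta)$ for any real $\beta$. A module of size $o(n^2)$ can be computed in polynomial time.*

The upper bound adapts the argument of Ruzsa and Szemerédi (1978) for induced matchings. Call a matching in a bipartite graph $H$ *shortcut-free* if its edges can be ordered as $(u_1,v_1),\dots,(u_s,v_s)$, with the $u_i$ on the left, so that $H$ has no edge $(u_i,v_j)$ with $i<j$.

**Proposition 5.1.** *If a bipartite graph with $n$ vertices per side is the union of at most $n$ shortcut-free matchings, then it has $o(n^2)$ edges.*

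*Proof.* Fix $\varepsilon>0$ and apply the regularity lemma. Call a pair of classes *good* if it is $\varepsilon$-regular and has density greater than $\varepsilon$. At most $2\varepsilon n^2$ edges lie outside good pairs.

Consider one matching with its order. For each left class $X$, mark the first $\lceil\varepsilon|X|\rceil$ of its edges that meet $X$. For each right class $Y$, mark the last $\lceil\varepsilon|Y|\rceil$ of its edges that meet $Y$. Where there are fewer such edges, mark them all. This marks at most $2(\varepsilon n+N)$ edges of the matching.

Let $(u_i,v_i)\in X\times Y$ be unmarked. Then at least $\varepsilon|X|$ vertices $u_h$ with $h<i$ lie in $X$, and at least $\varepsilon|Y|$ vertices $v_j$ with $j>i$ lie in $Y$. No edge joins these two sets, so $(X,Y)$ is not good.

Thus every edge in a good pair is marked, and the graph has at most $4\varepsilon n^2+2Nn$ edges. Since $\varepsilon$ is arbitrary and $N$ depends only on $\varepsilon$, the claim follows. ∎

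*Proof of Theorem 5.1.* **Upper bound.** Keep all class assertions and spanning forests for $R$ and $R'$. These $O(n)$ assertions preserve every set $\mathrm{Act}(x)$. Delete $E$-assertions one at a time for as long as all accepted individuals remain accepted. This takes polynomial time and gives a module for all individuals. Let $H$ be the remaining set of $E$-edges.

By minimality, each edge of $H$ lies on every accepting path in $H$ of some accepted individual. Assign the edge to one such individual. For each accepted $x$, fix a simple accepting path in $H$, and list the edges assigned to $x$ in the order of that path as $(u_1,v_1),\dots,(u_s,v_s)$. Their tails are distinct, and so are their heads.

An edge $(u_i,v_j)\in H$ with $i<j$ would give an accepting path inside $\mathrm{Act}(x)$ that avoids $(u_i,v_i)$, which is impossible. So $H$, viewed as a bipartite graph from tails to heads, is a union of at most $n$ shortcut-free matchings. Proposition 5.1 gives $|H|=o(n^2)$.

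**Lower bound.** Take the graph $G$ of Section 4.3 with $q=1$, $L=r^2$ and $p\ge2$. Every label now has a single entry. Assert $E$, $\mathit{Start}$ and $\mathit{Goal}$ as before, and assert $R'(v,b_{i,a})$ whenever the label of $v$ has value $a$ at $i$. For every $z$, add individuals $x_z,x_{z,0},\dots,x_{z,p-1}$ with the assertions
$$R(x_z,x_{z,i}),\qquad R'(x_{z,i},b_{i,z_i})\qquad(0\le i<p).$$
The nodes of $G$ in $\mathrm{Act}(x_z)$ are exactly those of $G_z$. By Proposition 4.2, every module for the set of all $x_z$ contains all $r^{2p+d}L=r^{4p-2}$ jumps. The number of individuals is at most
$$(64p^24^p+2p+1)\,r^{2p}\le(16r)^{2p}.$$

For large $n$, choose $p=\lceil\sqrt{\log n}\rceil$ and $r=\lfloor n^{1/(2p)}/16\rfloor$. Then there are at most $n$ individuals. Moreover $r\ge n^{1/(2p)}/32$ and $r^2\le n^{1/p}\le2^p$. Hence
$$r^{4p-2}\ge n^2\cdot32^{-4p}\cdot2^{-p}=n^2/2^{21p}.\qquad∎$$

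## 6. Modules for Krom TBoxes

The programs above test several auxiliary facts at the same individual. Without such conjunctions, a better general bound is available.

Call $\mathcal T$ a *Krom TBox* if every axiom has the form $D\sqsubseteq D'$ or $D\sqsubseteq\forall R.D'$, where $D$ and $D'$ are concept names or their negations. Let $\rho(n,k)$ be the least $m$ such that every digraph with at most $n$ vertices and at most $k$ designated pairs has a subgraph with at most $m$ edges that preserves reachability for those pairs. Abboud and Bodwin (2018, Theorem 5) prove that $\rho(n,k)=O(n+(nk)^{2/3})$.

**Proposition 6.1.** *Every Krom TBox with $c$ concept names satisfies*
$$\mu_{\mathcal T}(n,k)\le\rho(2cn,ck)=O(n+(nk)^{2/3}).$$
*Some Krom TBox with three axioms satisfies $\mu_{\mathcal T}(n,k)\ge\rho(n,k)$ for all $k\le n$.*

*Proof.* Grounding $\mathcal T$ over a consistent ABox gives a satisfiable 2-CNF formula with variables $A(a)$, in which class assertions are unit clauses. This formula entails the same atomic class assertions as the ontology. It entails $A(a)$ exactly when its implication graph has a path from $\neg A(a)$ to $A(a)$.

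The implication graph has at most $2cn$ vertices, and each arc is justified by the TBox and at most one assertion. Preserve reachability for the at most $ck$ pairs $(\neg A(a),A(a))$ with $a\in S$, and keep a justifying assertion for each retained arc that needs one. The result is a module.

For the second statement, take
$$\mathcal T=\{\neg Q\sqsubseteq\forall R.A,\quad A\sqsubseteq\forall E.A,\quad A\sqsubseteq\forall R'.Q\}.$$
Given a digraph on $x_1,\dots,x_n$ and pairs $(s_i,t_i)$ for $i\le k$, assert its edges as $E$, together with $R(x_i,s_i)$ and $R'(t_i,x_i)$. This ABox is consistent, and it entails $Q(x_i)$ whenever $s_i$ reaches $t_i$.

Suppose a subset of the ABox has no $E$-path from $s_i$ to $t_i$. Let $Q$ hold everywhere except at $x_i$, and let $A$ hold on the vertices reachable from $s_i$ in that subset. This is a model of the subset that refutes $Q(x_i)$. So every module for $\{x_1,\dots,x_k\}$ preserves reachability for all the pairs. ∎

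## 7. Related Work

The notion of module and the union construction are due to Xu et al. (2013). Guo and Heflin (2006) and Wandelt and Möller (2012) give earlier methods for dividing an ABox for instance retrieval. These works concern the correctness and empirical performance of particular extractors. We know of no earlier tight bounds with fractional exponents for the smallest ABox modules.

Bienvenu et al. (2026) study the complexity of deciding whether a fact is relevant to a query. Thapa and Staab (2026) study minimal supports of a single answer in recursive Datalog. Hu and Sintos (2024) study the complexity of finding a smallest subdatabase that preserves all answers to a conjunctive query. Our question is extremal, and it concerns many answers together.

The closest result in form is that of Brakensiek et al. (2025). They show that every rational exponent at least $1$ occurs for the *non-redundancy* of some relation, which measures the constraints needed to preserve all solutions of a constraint network. They also use Shearer's inequality for an upper bound, as Atserias et al. (2013) do for join sizes, and Proposition 4.1 applies the same idea. Their fractional exponents require arity greater than two, since the non-redundancy of a nontrivial binary relation is linear or quadratic (Bessiere et al., 2020). ABoxes contain only unary and binary facts. Theorem 4.1 shows that this gap disappears when only the classification of individuals is preserved.

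The closest results in content concern distance and reachability preservers (Coppersmith and Elkin, 2006; Abboud and Bodwin, 2018; Bodwin et al., 2023). Their lower bounds also build paths from convex sets of lattice vectors. Through Proposition 6.1 they already imply superlinear modules. However, $\rho(n,n)=O(n^{4/3})$, so that route cannot give larger exponents.

The use of convexity goes back to Behrend (1946), and its application to matchings to Ruzsa and Szemerédi (1978); see also Alon et al. (2012). Yoshida (2026) constructs many edge-disjoint linear-size "positive" matchings, a relaxation of induced matchings similar in purpose to our jumps. What Section 4.3 adds is a factorization of the change of coordinates in (2) into steps that each read one attribute. This lets the paths share their nodes, and for fixed $p$ it meets Shearer's bound up to a constant factor.

Proposition 3.1 combines known devices: flag-and-check queries (Rudolph and Krötzsch, 2013), marking the queried individual in order to test cycles through it (see Feier et al., 2018), and concepts hidden from the ABox (Lutz and Wolter, 2012).

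## 8. Discussion and Outlook

Linear single-individual modules and tractable instance checking do not determine how much data a group of individuals needs. Within $\mathcal{ALC}$, the best worst-case bound can be $nk^\alpha$ for any rational $\alpha\in[0,1]$. For instance retrieval over all individuals, it can also be subquadratic while exceeding every $n^{2-\varepsilon}$.

The lower bounds also limit distributed reasoning. If the individuals of a worst-case ABox are divided into any number of groups, the union of the groups' modules is a module for all of them. Their total size is therefore at least $\mu_{\mathcal T}(n,n)$.

Our results concern constructed TBoxes, worst-case data, and modules that are subsets of the ABox. They do not restrict methods that add derived assertions, and they do not classify all TBoxes. Two questions remain open. Can $\mu_{\mathcal T}(n,n)$ have an irrational exponent for an $\mathcal{ALC}$ TBox? Is it decidable whether a given $\mathcal{ALC}$ TBox satisfies $\mu_{\mathcal T}(n,n)=O(n)$?
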